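\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\PO}{\mathcal{P}(\Omega)}
\newcommand{\Pa}{\mathcal{P}^{\rm a}(\Omega)}
\newcommand{\Pac}{\mathcal{P}^{\rm ac}(\Omega)}
\newcommand{\id}{\operatorname{id}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Proximal Descent\\ in Macroscopic Coverage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main convergence theorem of Krishnan and Mart\'inez for swarm coverage: on a compact convex domain, proximal descent in the $L^2$-Wasserstein space converges to the minimizer of a geodesically convex objective. Following a Euclidean argument of Nesterov, we compare each step with a single competitor, which moves every particle a small fraction of the way to the target. The proof uses no derivative, no optimality condition and no convexity property of the Wasserstein distance, and it holds for every step size. The same comparison yields an $O(1/k)$ rate and the convergence of the linearized scheme that particles can implement. It also applies to transport-cost coverage objectives, which lie outside the original theorem.
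\end{abstract}

\section{Introduction}

A large swarm of identical agents can be described by the distribution of its members over a spatial domain. Covering the domain then amounts to steering this distribution to the minimizer of an objective functional. Krishnan and Mart\'inez~\cite{KM} do so by a proximal recursion in the Wasserstein space, from which they derive algorithms for individual agents. Their framework rests on the theorem that the recursion converges to the target~\cite[Theorem~1]{KM}. Our purpose is to show that this theorem follows from one elementary inequality.

\medskip\noindent\textbf{Related work.}
The recursion is the scheme of Jordan, Kinderlehrer and Otto~\cite{JKO}. We group the arguments for its convergence into those based on \emph{stationarity} and those based on \emph{decrease of the distance to the target}.

The proof in~\cite{KM} is of the first kind. It establishes uniform convergence of the proximal objectives along a subsequence and shows that the limit measure is a fixed point. It then differentiates the squared distance to see that this point is critical, and invokes convexity to see that it is optimal. A metric version can be assembled from~\cite{AGS}: the squared steps are summable, the steps bound the metric slope~\cite[Lemma~3.1.3]{AGS}, and the slope bounds the optimality gap~\cite[Theorem~2.4.9]{AGS}.

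Arguments of the second kind include the simplest published proofs that we know. They start from the discrete evolution variational inequality (EVI) of Ambrosio, Gigli and Savar\'e~\cite[Theorem~4.1.2]{AGS}. In this way Naldi and Savar\'e~\cite[Theorem~6.7]{NS} prove convergence for measures on a Hilbert space, Salim, Korba and Luise~\cite{SKL} obtain rates for a proximal gradient scheme, and Di~Marino, Naldi and Villa~\cite{DNV} allow inexact steps. The geometric work there lies in the EVI, which relies on strong convexity of the squared distance along curves built from three measures. Rates of order $1/k$ for coordinate variants on compact domains are given in~\cite{YCY}.

The device that we use comes from Euclidean optimization. Nesterov~\cite[Theorem~4]{Nes} analyzes the composite gradient method by testing each step against the segment from the current iterate to a minimizer. Mairal~\cite[Lemma~2.1 and Proposition~2.2]{Mai} isolates the inequality that this argument needs and extends it to surrogate minimization. These two works are the closest to ours in method, and we claim neither the device nor the order $1/k$ as new.

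\medskip\noindent\textbf{Contributions.}
We observe that Nesterov's comparison measures distances only from the starting point of the segment. It is therefore unaffected by the curvature of the Wasserstein space. This gives (i) a proof of~\cite[Theorem~1]{KM} in a few lines, without its smoothness, boundary and step-size conditions, and (ii) a rate, without its assumption that the iterates are atomless. As further consequences, we obtain (iii) the companion result~\cite[Theorem~3]{KM} on the linearized recursion, and (iv) convergence of the proximal recursion for the transport-cost objectives proposed in~\cite{KM}.

\medskip\noindent\textbf{Paper outline.}
Sections~\ref{sec:problem} and~\ref{sec:prelim} fix the problem and the definitions. Section~\ref{sec:descent} opens with the complete proof of the main theorem and continues with (ii) and (iii). Section~\ref{sec:costs} treats (iv).

\medskip\noindent\textbf{Notation.}
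We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\id$ for the identity map, and $T_\#\mu$ for the image of a measure $\mu$ under a map $T$. The sets $\Pac\subset\Pa\subset\PO$ consist of the absolutely continuous, the atomless, and all Borel probability measures on $\Omega$, respectively.

\section{Coverage optimization problem}\label{sec:problem}

Throughout, $\Omega\subset\real^d$ is a compact convex set of diameter $D$ with nonempty interior. The last condition is automatic when, as in~\cite{KM}, $\Omega$ carries an absolutely continuous initial measure. A coverage task is specified by a functional $F:\PO\to\real$, whose minimizer $\mu^\star$ is the target configuration. Given $\mu_0$ and a step size $\tau>0$, the swarm evolves by
\begin{equation}\label{eq:prox}
\mu_{k+1}\in\argmin_{\gamma\in\PO}\ \frac{1}{2\tau}W_2^2(\mu_k,\gamma)+F(\gamma).
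\end{equation}
The problem is to show that $\mu_k$ converges weakly to $\mu^\star$.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{The Wasserstein space}

The squared distance $W_2^2(\mu,\nu)$ is the minimum of $\int|x-y|^2\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. We use two textbook facts~\cite[Chapters~1 and~5]{San}. First, $(\PO,W_2)$ is a compact metric space, and convergence in it is weak convergence. Second, for $\theta\in\Pac$ and $\mu\in\PO$ the optimal coupling is unique and is induced by a map $T_{\theta\to\mu}:\Omega\to\Omega$ (Brenier's theorem). The second fact serves only to make the definitions below applicable.

We also note that $\Pac$ is dense in $\PO$. Indeed, let $X\sim\mu$ and let $U$ be independent of $X$ and uniform on $\Omega$. For $0<\epsilon<1$, the point $(1-\epsilon)X+\epsilon U$ lies in $\Omega$, has a density, and is within $\epsilon D$ of $X$.

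\subsection{Convexity of functionals}

We adopt the terminology of~\cite[Definition~2]{KM}.

\begin{definition}[Generalized geodesic convexity]\label{def:convex}
We call $F$ \emph{geodesically convex} if
\[
F\big(((1-t)T_{\theta\to\mu}+tT_{\theta\to\nu})_\#\theta\big)\le(1-t)F(\mu)+tF(\nu)
\]
for all $t\in[0,1]$ and all $\theta,\mu,\nu\in\Pa$ such that the two optimal maps exist and are unique.
\end{definition}

We need only the case $\theta=\nu\in\Pac$. Then $T_{\theta\to\nu}=\id$, and the curve is an ordinary geodesic.

\section{Macroscopic and particle descent schemes}\label{sec:descent}

\subsection{The proximal recursion}

\begin{assumption}[Conditions on $F$]\label{ass:F}
The functional $F:\PO\to\real$ is continuous and geodesically convex, and has a unique minimizer $\mu^\star$.
\end{assumption}

All three conditions belong to the setting of~\cite[Theorem~1]{KM}, as does the atomlessness of the iterates (see Remark~\ref{rem:hyp}). That theorem is thus contained in the following one.

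\begin{theorem}[Convergence of the proximal recursion]\label{thm:main}
Let Assumption~\ref{ass:F} hold and let $\tau>0$. Every sequence of atomless measures satisfying~\eqref{eq:prox} converges weakly to $\mu^\star$.
\end{theorem}

\begin{proof}
Fix $\nu\in\Pac$ and $t\in(0,1]$. Given $k$, put
\[
T=T_{\nu\to\mu_k},\qquad S=(1-t)T+t\id,\qquad \gamma=S_\#\nu .
\]
The measure $(T,S)_\#\nu$ couples $\mu_k$ with $\gamma$, and $|S-T|=t|\id-T|\le tD$. Hence $W_2(\mu_k,\gamma)\le tD$. Using $\gamma$ as a competitor in~\eqref{eq:prox}, and then convexity, we get
\begin{equation}\label{eq:key}
F(\mu_{k+1})\le F(\gamma)+\frac{1}{2\tau}W_2^2(\mu_k,\gamma)\le(1-t)F(\mu_k)+tF(\nu)+\frac{t^2D^2}{2\tau}.
\end{equation}
Let $L=\limsup_k F(\mu_k)$, which is finite because $F$ is continuous on a compact space. Taking upper limits in~\eqref{eq:key}, subtracting $(1-t)L$ and dividing by $t$ gives
\[
L\le F(\nu)+\frac{tD^2}{2\tau}.
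\]
Letting $t\to0$ and $\nu\to\mu^\star$ yields $L\le F(\mu^\star)$. Every accumulation point of $\{\mu_k\}$ therefore minimizes $F$, and so equals $\mu^\star$. Since $\PO$ is compact, $\mu_k\to\mu^\star$.
\end{proof}

\begin{remark}[Hypotheses of the original theorem]\label{rem:hyp}
Convexity and atomlessness come from Assumptions~1 and~2 of~\cite{KM}. Uniqueness of the minimizer is stipulated in~\cite[Section~2]{KM}. It is also immediate if strict convexity is required for all pairs of distinct measures, since a midpoint of two minimizers would have a smaller value. Continuity is asserted in~\cite[Section~3.2]{KM} as a consequence of convexity, and is used in the proof there. We list it explicitly because it does not follow from conditions on atomless measures alone, and the theorem is false without it (Appendix~\ref{app:cont}).

One may instead assume that $F$ is lower semicontinuous and convex along a geodesic between \emph{any} two measures, as in~\cite{AGS}. The proof is then shorter still: take $\nu=\mu^\star$, let $\gamma$ be the point at time $t$ on such a geodesic from $\mu_k$ to $\mu^\star$, and note that $F(\mu^\star)\le L\le F(\mu_0)$.
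\end{remark}

\begin{remark}[Comparison with the EVI argument]
The EVI reads
\[
W_2^2(\mu_{k+1},\mu^\star)+W_2^2(\mu_k,\mu_{k+1})+2\tau\big(F(\mu_{k+1})-F(\mu^\star)\big)\le W_2^2(\mu_k,\mu^\star).
\]
To obtain it, one glues optimal couplings from $\mu_k$ to $\mu_{k+1}$ and to $\mu^\star$, proves that $W_2^2(\mu_k,\cdot)$ is strongly convex along the resulting curve, and tests minimality near an endpoint; see~\cite[Theorem~2.13]{DNV}. One then telescopes and uses the monotonicity of $F(\mu_k)$. Inequality~\eqref{eq:key} and its upper limit replace all of these steps, and they use not even the triangle inequality for $W_2$. The EVI does give more: it applies on unbounded domains, yields a better constant in the rate below, and shows that the distance to each minimizer is non-increasing. None of this is needed for Theorem~\ref{thm:main}.
\end{remark}

The recursion entered the proof only through the first inequality in~\eqref{eq:key}. We record this in a quantitative form, which also dispenses with atomlessness.

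\begin{theorem}[Rate of convergence]\label{thm:rate}
Let Assumption~\ref{ass:F} hold, let $c>0$, and let $\{\mu_k\}_{k\ge0}\subset\PO$ satisfy
\begin{equation}\label{eq:test}
F(\mu_{k+1})\le F(\gamma)+c\,W_2^2(\mu_k,\gamma)\qquad\text{for all }\gamma\in\PO,\ k\ge0 .
\end{equation}
Then $F(\mu_k)-F(\mu^\star)\le 4cD^2/(k+1)$ for $k\ge1$, and $\mu_k\to\mu^\star$ weakly. In particular, this holds for~\eqref{eq:prox} from any $\mu_0\in\PO$, with $c=1/(2\tau)$.
\end{theorem}

\begin{proof}
Construct $\gamma$ as before, with an arbitrary $\mu\in\Pac$ in place of $\mu_k$. By the triangle inequality,
\[
F(\mu_{k+1})\le(1-t)F(\mu)+tF(\nu)+c\,\big(W_2(\mu_k,\mu)+tD\big)^2 .
\]
Let $\mu\to\mu_k$ and $\nu\to\mu^\star$. The gaps $e_k=F(\mu_k)-F(\mu^\star)$ then satisfy
\begin{equation}\label{eq:gap}
e_{k+1}\le(1-t)e_k+cD^2t^2,\qquad t\in(0,1].
\end{equation}
Take $t=2/(k+2)$, the usual choice in the Frank--Wolfe method~\cite{Jag}, and multiply by $(k+1)(k+2)$:
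\[
(k+1)(k+2)\,e_{k+1}\le k(k+1)\,e_k+4cD^2 .
\]
Summing gives $k(k+1)e_k\le4cD^2k$. Weak convergence follows by compactness, as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{The linearized recursion}

To obtain an update that particles can carry out, Krishnan and Mart\'inez replace $F$ by its first variation $\varphi_\mu=\frac{\delta F}{\delta\nu}\big|_{\mu}$ at the current measure:
\begin{equation}\label{eq:lin}
\mu_{k+1}\in\argmin_{\gamma\in\PO}\ \frac{1}{2\tau}W_2^2(\mu_k,\gamma)+\int_\Omega\varphi_{\mu_k}\,d\gamma .
\end{equation}
Here we use the remaining conditions of~\cite[Assumption~1]{KM}.

\begin{assumption}[Smoothness and boundary conditions]\label{ass:smooth}
For each $\mu\in\Pa$, the gradient $\xi_\mu=\nabla\varphi_\mu$ is $\lambda$-Lipschitz on $\Omega$, and $\langle\xi_\mu(z),\mathbf n\rangle\ge0$ for every outward normal $\mathbf n$ at every $z\in\partial\Omega$. Moreover, for $\theta,\mu,\nu$ as in Definition~\ref{def:convex},
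\begin{equation}\label{eq:smooth}
\Big|F(\nu)-F(\mu)-\int_\Omega\langle\xi_\mu(T_{\theta\to\mu}),T_{\theta\to\nu}-T_{\theta\to\mu}\rangle\,d\theta\Big|\le\frac l2\int_\Omega|T_{\theta\to\nu}-T_{\theta\to\mu}|^2\,d\theta .
\end{equation}
\end{assumption}

The next lemma, proved in Appendix~\ref{app:lemma}, shows that~\eqref{eq:lin} is well defined at every step. It also recovers the particle description given in~\cite{KM}.

\begin{lemma}[Particle form of the update]\label{lem:particle}
Let Assumption~\ref{ass:smooth} hold, let $\tau\lambda<1$, and let $\mu_k\in\Pa$. The unique solution of~\eqref{eq:lin} is $\mu_{k+1}=P_\#\mu_k$, where
\[
P(x)=\argmin_{z\in\Omega}\ \frac{1}{2\tau}|x-z|^2+\varphi_{\mu_k}(z),
\]
and this solution is atomless.
\end{lemma}

\begin{theorem}[Convergence of the linearized recursion]\label{thm:lin}
Let Assumptions~\ref{ass:F} and~\ref{ass:smooth} hold, let $0<\tau<1/(l+\lambda)$, and let $\mu_0\in\Pa$. The sequence generated by~\eqref{eq:lin} converges weakly to $\mu^\star$, and $F(\mu_k)-F(\mu^\star)\le4D^2/(\tau(k+1))$ for $k\ge1$.
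\end{theorem}

\begin{proof}
By Lemma~\ref{lem:particle}, every $\mu_k$ is atomless. Put $F_k(\nu)=F(\mu_k)+\int\varphi_{\mu_k}\,d(\nu-\mu_k)$. For $\nu\in\Pac$ and $T=T_{\nu\to\mu_k}$, Taylor's formula gives
\[
\big|\varphi_{\mu_k}(x)-\varphi_{\mu_k}(T(x))-\langle\xi_{\mu_k}(T(x)),x-T(x)\rangle\big|\le\frac\lambda2|x-T(x)|^2 .
\]
We integrate this against $\nu$ and combine it with~\eqref{eq:smooth} for $\theta=\nu$ and $\mu=\mu_k$, to get
\[
|F(\nu)-F_k(\nu)|\le\frac{l+\lambda}{2}W_2^2(\mu_k,\nu)\le\frac1{2\tau}W_2^2(\mu_k,\nu).
\]
By continuity and density, this holds for all $\nu\in\PO$. Together with~\eqref{eq:lin}, it gives for every $\gamma\in\PO$
\begin{align*}
F(\mu_{k+1})&\le F_k(\mu_{k+1})+\frac1{2\tau}W_2^2(\mu_k,\mu_{k+1})\\
&\le F_k(\gamma)+\frac1{2\tau}W_2^2(\mu_k,\gamma)\le F(\gamma)+\frac1\tau W_2^2(\mu_k,\gamma).
\end{align*}
This is~\eqref{eq:test} with $c=1/\tau$, so Theorem~\ref{thm:rate} applies.
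\end{proof}

\section{Transport costs as coverage objectives}\label{sec:costs}

The objectives that link the framework of~\cite{KM} to Lloyd's algorithm are the transport costs
\[
C_f(\mu,\mu^\star)=\min_{X\sim\mu,\ Y\sim\mu^\star}\mathbb E\,f(|X-Y|),
\]
where $f:[0,\infty)\to\real$ is continuous, strictly convex and non-decreasing, with $f(0)=0$. We write them with couplings rather than maps, so that they are finite for all $\mu$. These functionals need not be geodesically convex, even for $f(r)=r^2$~\cite[Section~9.1]{AGS}, and the quadratic case receives a separate argument in~\cite[Remark~1]{KM}. Our comparison handles the whole class, because the bound $W_2(\mu_k,\gamma)\le tD$ holds for interpolation along any coupling.

\begin{proposition}[Convergence for transport-cost objectives]
Let $\mu_0,\mu^\star\in\PO$, $\tau>0$ and $F=C_f(\cdot,\mu^\star)$. Every sequence satisfying~\eqref{eq:prox} converges weakly to $\mu^\star$, and $F(\mu_k)\le2D^2/(\tau(k+1))$ for $k\ge1$.
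\end{proposition}

\begin{proof}
Let $(X_k,Y_k)$ attain $C_f(\mu_k,\mu^\star)$, and let $\gamma$ be the law of $(1-t)X_k+tY_k$. Then $W_2(\mu_k,\gamma)\le tD$. Since $f$ is convex and $f(0)=0$,
\[
F(\gamma)\le\mathbb E\,f\big((1-t)|X_k-Y_k|\big)\le(1-t)F(\mu_k).
\]
Thus~\eqref{eq:gap} holds with $e_k=F(\mu_k)$ and $c=1/(2\tau)$, and the rate follows as before. By Jensen's inequality, $f(\mathbb E|X_k-Y_k|)\le F(\mu_k)\to0$. As $f$ is strictly increasing, $W_2^2(\mu_k,\mu^\star)\le D\,\mathbb E|X_k-Y_k|\to0$.
\end{proof}

\section{Conclusion}

Moving a swarm a fraction $t$ of the way to its target removes at least a fraction $t$ of the optimality gap, at a proximal cost of order $t^2$. On a compact domain, this observation suffices to prove the macroscopic convergence theorems~\cite[Theorems~1 and~3]{KM}, with explicit rates. We have not revisited the results of~\cite{KM} on finitely many agents or on their limits. The discretized objectives there are in general nonconvex, and the comparison with a global minimizer is not available.

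\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{DNV} S.~Di~Marino, E.~Naldi, and S.~Villa. Inexact JKO and proximal-gradient algorithms in the Wasserstein space. arXiv:2505.23517, 2025.

\bibitem{Jag} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{Int. Conf. on Machine Learning}, 2013.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29(1):1--17, 1998.

\bibitem{KM} V.~Krishnan and S.~Mart\'inez. A multiscale analysis of multi-agent coverage control algorithms. arXiv:2102.11411, 2021.

\bibitem{Mai} J.~Mairal. Optimization with first-order surrogate functions. In \emph{Int. Conf. on Machine Learning}, 2013. arXiv:1305.3120.

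\bibitem{NS} E.~Naldi and G.~Savar\'e. Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals. arXiv:2104.06121, 2021.

\bibitem{Nes} Yu.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140(1):125--161, 2013.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SKL} A.~Salim, A.~Korba, and G.~Luise. The Wasserstein proximal gradient algorithm. arXiv:2002.03035, 2020.

\bibitem{San} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{YCY} R.~Yao, X.~Chen, and Y.~Yang. Wasserstein proximal coordinate gradient algorithms. arXiv:2405.04628, 2024.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:particle}}\label{app:lemma}

Let $g(x,z)=\frac1{2\tau}|x-z|^2+\varphi_{\mu_k}(z)$. Since $\tau\lambda<1$, this function is strongly convex in $z$, so $P(x)$ is unique. The map $P$ has a closed graph in the compact set $\Omega\times\Omega$, and is therefore continuous.

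Let $J$ denote the objective in~\eqref{eq:lin}. For any $\gamma\in\PO$ and an optimal coupling $\pi$ of $\mu_k$ and $\gamma$,
\[
J(\gamma)=\int g\,d\pi\ge\int g(x,P(x))\,d\mu_k(x)\ge J(P_\#\mu_k).
\]
Equality in the first inequality forces $z=P(x)$ for $\pi$-almost every $(x,z)$, and hence $\gamma=P_\#\mu_k$. Thus $P_\#\mu_k$ is the unique minimizer.

Now fix $x\in\Omega$, and put $z=P(x)$ and $\mathbf n=x-z-\tau\xi_{\mu_k}(z)$. Minimality of $z$ gives $\langle\mathbf n,y-z\rangle\le0$ for all $y\in\Omega$. So $\mathbf n$ is either zero or an outward normal at $z\in\partial\Omega$. By the boundary condition,\footnote{It suffices to impose this condition where the unit normal is unique, as it then extends to all outward normals by continuity of $\xi_{\mu_k}$. Indeed, the subdifferential of a finite convex function at a point is the closed convex hull of the limits of its gradients along sequences tending to that point~\cite[Theorem~25.6]{Roc}. Apply this to the gauge of $\Omega$ about an interior point.}
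\[
|\mathbf n|^2=\langle\mathbf n,x-z\rangle-\tau\langle\mathbf n,\xi_{\mu_k}(z)\rangle\le0 .
\]
Hence $x=z+\tau\xi_{\mu_k}(z)$. It follows that $P$ is injective, so $P_\#\mu_k$ is atomless. \qed

\section{On the continuity hypothesis}\label{app:cont}

Let $\Omega=[-1,1]$ and $F(\mu)=\frac12\int x^2\,d\mu$, except that $F(\delta_1)=-\frac14$. Lowering this one value preserves the strict convexity inequality between atomless measures. It also leaves Assumption~\ref{ass:smooth} intact, with $\xi_\mu(x)=x$ and $l=\lambda=1$. The unique minimizer is $\delta_1$.

Take $\tau=\frac12$ and $\mu_0$ uniform on $[-1,0]$. If $\mu_k$ is supported in $[-1,0]$, the objective in~\eqref{eq:prox} is at least $\frac34$ at $\delta_1$ and at most $\frac12$ at $\mu_k$. The step is therefore that of the unmodified functional, namely the pushforward by $x\mapsto2x/3$. The iterates are absolutely continuous and converge to $\delta_0\ne\delta_1$. Thus, with Definition~\ref{def:convex} read literally, the continuity used in~\cite{KM} has to be counted among the hypotheses.

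\end{document}
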